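\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Performance Estimates of the Pseudo-Random Method for Radar Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar probes $r$ targets with a pseudo-random sequence of length $N$. Suppose that the attenuation coefficients are uniform on the complex unit sphere, that the noise has square root cancellation and is independent of them, and that $r\leq N^{1-\delta}$ for a fixed $\delta>0$. Fish and Gurevich proved that, with threshold $N^{-1/2+\delta/4}$, the probability of detection tends to one and the expected number of false targets tends to zero. We deduce both limits from one classical identity, whose short proof is included. The argument treats all such $r$ at once, gives explicit rates, and does not use the independence assumption.
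\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{A}{ digital} radar looks for targets by correlating its echo with the time-frequency shifts of the sequence it transmitted. Fish and Gurevich \cite{FG} showed that, for a random channel, this procedure can handle almost as many targets as the sequence has entries. This note gives a simpler proof of their theorem.

We write $\Z_N$ for the integers modulo $N$, $V=\Z_N\times\Z_N$ for the time-frequency plane, and $\mathcal H=\C(\Z_N)$ for the space of complex sequences of length $N$. Inner products are the standard ones, linear in the first variable. The unit sphere of $\C^r$ is $S_\C^{r-1}$.

\subsection{\textbf{Model of Digital Radar}}

The model is that of \cite{FGHSS,FG}. A point $v=(\tau,\omega)\in V$ acts on $\mathcal H$ by the unitary operator
\[
[\pi(v)f][n]=e^{2\pi i\omega n/N}f[n-\tau].
\]
The \emph{targets} are $r\geq1$ distinct points $v_1,\ldots,v_r\in V$, which are arbitrary and not random. A transmitted sequence $S\in\mathcal H$ produces the echo
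\begin{equation}\label{echo}
R=\sum_{k=1}^r\alpha_k\,\pi(v_k)S+\W .
\end{equation}
The vector of \emph{attenuation coefficients} $\vec\alpha=(\alpha_1,\ldots,\alpha_r)$ and the \emph{noise} $\W\in\mathcal H$ are random, and obey two assumptions from \cite{FG}.
\medskip

\textit{Assumption} (\textbf{Square root cancellation}): To each $\eps>0$ there corresponds $c>0$, independent of $N$, such that all unit vectors $u_1,\ldots,u_{N^2}\in\mathcal H$ satisfy
\[
P\Big(\max_j|\langle\W,u_j\rangle|>N^{-1/2+\eps}\Big)\leq e^{-cN}.
\]

\textit{Assumption} (\textbf{Uniformity}): The law of $\vec\alpha$ is the normalized surface measure on $S_\C^{r-1}$.
\medskip

A third assumption of \cite{FG}, the independence of $\vec\alpha$ and $\W$, will not be needed.

\subsection{\textbf{Objectives of the Paper}}

Our aim is a short, self-contained proof of the main theorem of \cite{FG}. The original proof, the only one we know, separates the correlation at a target into a main term, a cross term, and noise. It uses three lemmata (largeness of a slice, intersectivity, and almost orthogonality), and for each of the two limits it distinguishes two ranges of $r$. We leave the main term and the cross term together. Their sum is a linear form in $\vec\alpha$, so its distribution is known exactly, and both limits can be read from it.

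The ingredients are known. The distribution is a classical Beta law, familiar in beamforming \cite{MSEA,AL}. Euclidean norms of rows of the Gram matrix govern the average-case analyses of thresholding in \cite{SV,GRSV,ER}. The closest in spirit is \cite{GRSV}, where the coefficients are Gaussian and an entire correlation is therefore Gaussian. Our contribution is the observation that the spherical version of this idea replaces all three lemmata of \cite{FG}, as well as the case analysis.

\section{\textbf{Ambiguity Function and Pseudo-Random Method}}

We recall the detection scheme in the form given in \cite{FG}.

\subsection{\textbf{Ambiguity Function}}

For $f,g\in\mathcal H$, the \emph{ambiguity function} is
\[
\A(f,g)[v]=\langle\pi(v)f,g\rangle,\qquad v\in V.
\]

\subsection{\textbf{Pseudo-Random Sequences}}

Let $B>0$. A unit vector $S\in\mathcal H$ is called \emph{$B$-pseudo-random} when $|\A(S,S)[v]|\leq B/\sqrt N$ for all $v\neq0$. Since $\pi(w)^*\pi(v)$ equals $\pi(v-w)$ up to a scalar of modulus one, such a sequence satisfies
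\begin{equation}\label{coh}
|\langle\pi(v)S,\pi(w)S\rangle|\leq B/\sqrt N,\qquad v\neq w.
\end{equation}

\subsection{\textbf{Pseudo-Random (PR) Method}}

\begin{definition}[\textbf{PR method}]
Given $S$ and $R$, the \emph{PR method with parameter} $\gamma>0$ reports the points $v\in V$ for which
\[
|\A(S,R)[v]|\geq N^{-1/2+\gamma}.
\]
\end{definition}

\section{\textbf{Performance of the PR Method}}

The \emph{probability of detection} $P_D$ is the expected fraction of the targets that are reported. The \emph{expected number of false targets} $E_{FT}$ is the expected number of other points that are reported. By linearity of expectation,
\begin{align}
1-P_D&=\frac1r\sum_{k=1}^rP(v_k\text{ is not reported}),\label{PD}\\
E_{FT}&=\sum_{v\notin\{v_1,\ldots,v_r\}}P(v\text{ is reported}).\label{EFT}
\end{align}
Here is the theorem of Fish and Gurevich, with explicit bounds.

\begin{theorem}[\textbf{Performance of PR method}]\label{main}
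Fix $\delta,B>0$. Let $S$ be $B$-pseudo-random, assume uniformity and square root cancellation, and let $c>0$ be the constant corresponding to $\eps=\delta/8$. If $N>2^{8/\delta}$ and $r\leq N^{1-\delta}$, then the PR method with parameter $\delta/4$ satisfies
\begin{align*}
1-P_D&\leq 4N^{-\delta/2}+e^{-cN},\\
E_{FT}&\leq N^2\Big(e^{1-N^{\delta/2}/(4B^2)}+e^{-cN}\Big).
\end{align*}
In particular, $P_D\to1$ and $E_{FT}\to0$ as $N\to\infty$, uniformly in $r\leq N^{1-\delta}$ and in the positions of the targets.
\end{theorem}

\section{\textbf{Conclusions}}

Under uniformity, the law of the noiseless correlation at a point of $V$ depends only on the length of one deterministic vector. This length is at least $1$ at a target, and at most $B\sqrt{r/N}$ elsewhere. The gap between the two accounts for Theorem \ref{main}. The same reasoning shows that, for $\delta<1$, the exponent $\delta/2$ in the bound on $1-P_D$ is sharp (Remark \ref{rate}). It also covers white Gaussian noise of constant signal-to-noise ratio (Remark \ref{awgn}).

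\section{\textbf{Proof of Theorem \ref{main}}}

We first describe the idea. The component of $\vec\alpha$ in any fixed direction has typical size $1/\sqrt r$. Hence the noiseless correlation is typically at least of order $1/\sqrt r\geq N^{-1/2+\delta/2}$ at a target, and at most of order $N^{-1/2}$ elsewhere. The threshold lies between these two scales. The following lemma, proved in Section \ref{lemproof}, makes this precise.

\begin{lemma}[\textbf{Law of a projection}]\label{proj}
Let $\vec\alpha$ be uniform on $S_\C^{r-1}$, $r\geq1$, and let $X=|\langle\vec u,\vec\alpha\rangle|^2$ for a fixed unit vector $\vec u\in\C^r$. Then
\begin{equation}\label{beta}
P(X>t)=(1-t)^{r-1},\qquad 0\leq t<1.
\end{equation}
Consequently, for every $t\geq0$,
\begin{equation}\label{tails}
P(X\leq t)\leq rt,\qquad P(X>t)\leq e^{1-rt}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
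Let $T=N^{-1/2+\delta/4}$ be the threshold. For $v\in V$ put
\[
\vec z_v=\big(\langle\pi(v)S,\pi(v_k)S\rangle\big)_{k=1}^r,\qquad
\nu_v=\langle\pi(v)S,\W\rangle .
\]
By \eqref{echo},
\[
\A(S,R)[v]=\langle\vec z_v,\vec\alpha\rangle+\nu_v .
\]
Since $\vec z_v$ is $\|\vec z_v\|$ times a fixed unit vector, we have $|\langle\vec z_v,\vec\alpha\rangle|^2=\|\vec z_v\|^2X_v$, with $X_v$ as in Lemma \ref{proj}. Also, $N>2^{8/\delta}$ gives $N^{-1/2+\delta/8}<T/2$, so by square root cancellation
\begin{equation}\label{noise}
\eta:=\max_{v\in V}P(|\nu_v|\geq T/2)\leq e^{-cN}.
\end{equation}

\textbf{(A)} \emph{The bound on $1-P_D$.} Let $v=v_k$. The $k$-th entry of $\vec z_v$ is $1$, so $\|\vec z_v\|\geq1$. If $v$ is not reported and $|\nu_v|<T/2$, then $|\langle\vec z_v,\vec\alpha\rangle|\leq2T$, and so $X_v\leq4T^2$. By \eqref{tails},
\[
P(v\text{ is not reported})\leq4rT^2+\eta\leq4N^{-\delta/2}+\eta .
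\]
Now average over the targets, as in \eqref{PD}.
\smallskip

\textbf{(B)} \emph{The bound on $E_{FT}$.} Let $v$ be a point that is not a target. By \eqref{coh}, $\|\vec z_v\|^2\leq B^2r/N$. If $v$ is reported and $|\nu_v|<T/2$, then $|\langle\vec z_v,\vec\alpha\rangle|>T/2$, and so $X_v>N^{\delta/2}/(4B^2r)$. By \eqref{tails},
\[
P(v\text{ is reported})\leq e^{1-N^{\delta/2}/(4B^2)}+\eta .
\]
Now sum over the at most $N^2$ such points, as in \eqref{EFT}.
\end{proof}

The next two remarks are by-products of the proof.

\begin{remark}[\textbf{Rate of convergence}]\label{rate}
It was suggested in \cite{FG} that both limits are approached at a polynomial rate. By Theorem \ref{main}, $E_{FT}$ in fact decays faster than every power of $N$. On the other hand, under the same assumptions, $1-P_D$ has exact order $N^{-\delta/2}$ when $0<\delta<1$ and $r=\lfloor N^{1-\delta}\rfloor$. Indeed, at a target $v$, \eqref{coh} gives $\|\vec z_v\|^2\leq1+B^2$. So $v$ is missed whenever $|\nu_v|<T/2$ and $X_v\leq t:=T^2/(4+4B^2)$. By \eqref{beta}, and since $rt\to0$,
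\[
1-P_D\geq1-(1-t)^{r-1}-e^{-cN}\sim\frac{N^{-\delta/2}}{4+4B^2}.
\]
\end{remark}

\begin{remark}[\textbf{Gaussian noise}]\label{awgn}
Square root cancellation was used only in \eqref{noise}. Thus, for any noise, the bounds of Theorem \ref{main} hold with $\eta$ in place of $e^{-cN}$. Suppose that $\W$ has independent, centered, circular complex Gaussian entries of variance $\sigma^2/N$, with $\sigma>0$ fixed. Then
\[
P(|\nu_v|\geq x)=e^{-Nx^2/\sigma^2},\qquad x\geq0.
\]
Taking $x=N^{-1/2+\eps}$ with $\eps<1/2$ shows that this noise does not meet the bound $e^{-cN}$ in the assumption as stated. However, $\eta=e^{-N^{\delta/2}/(4\sigma^2)}$, so we still obtain $P_D\to1$ and $E_{FT}\to0$.
\end{remark}

\section{\textbf{Proof of the Lemma}}\label{lemproof}

\begin{proof}[\textbf{Proof of Lemma \ref{proj}}]
By unitary invariance we may take $\vec u=(1,0,\ldots,0)$. Let $\vec g\in\C^r$ have the density $\pi^{-r}e^{-\|\vec g\|^2}$. This density is radial, so we may take $\vec\alpha=\vec g/\|\vec g\|$. The variables $Y_k=|g_k|^2$ are independent, and polar coordinates give $P(Y_k>y)=e^{-y}$ for $y\geq0$. We have $X=Y_1/(Y_1+\cdots+Y_r)$. For $0\leq t<1$, put $s=t/(1-t)$ and condition on $Y_2,\ldots,Y_r$:
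\begin{align*}
P(X>t)&=P\big(Y_1>s(Y_2+\cdots+Y_r)\big)\\
&=E\big(e^{-s(Y_2+\cdots+Y_r)}\big)\\
&=(1+s)^{-(r-1)}=(1-t)^{r-1},
\end{align*}
where an empty sum is zero. This is \eqref{beta}. For $t<1$, the bounds \eqref{tails} follow from
\[
1-rt\leq(1-t)^{r-1}\leq e^{-(r-1)t}\leq e^{1-rt},
\]
the first step being Bernoulli's inequality. For $t\geq1$ they hold because $rt\geq1$ and $X\leq1$.
\end{proof}

\end{document}
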